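# Transfer learning without domain identifiers: minimax rates for the latent domain-varying coefficient model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The domain-varying coefficient model of Chen and Mukherjee treats the regression coefficient of a domain as a smooth function of an observed identifier. We ask how much transfer survives when no identifier is observed, so that the coefficients are only known to lie on an unknown smooth surface. If each source is at least as large as the target sample size $n_0$, we determine the minimax risk up to constants for every covariate dimension $p$. Hiding the identifiers adds a term of order $(p\wedge\log n_0)/n_0$, and one estimator attains the rate without knowing the smoothness or the dimension of the surface. Smaller sources obey a different law. With $K$ sources of $m$ observations each, $p$ polynomial in $n_0$, and $K$ above a fixed power of $n_0$, the minimax risk $\mathcal R$ satisfies
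$$\log(n_0\mathcal R)\asymp\log\log n_0+\frac{\log n_0\,\log_+(n_0/m)}{\log K}.$$
Thus polynomially many sources with one observation each give risk $n_0^{-1+\kappa}$ for any $\kappa>0$, which semidefinite programming also achieves. Coming within logarithmic factors of $1/n_0$ requires quasi-polynomially many such sources.

## 1 Introduction

Transfer learning needs a notion of which sources resemble the target. In the domain-varying coefficient model (DVCM) of Chen and Mukherjee [4], domain $k$ carries an identifier $U_k\in[0,1]^d$, and
$$Y_{ki}=X_{ki}^\top\theta(U_k)+\varepsilon_{ki},\qquad \theta:[0,1]^d\to\mathbb R^p\ \text{ is }\beta\text{-smooth}.\tag{1}$$
There are $K$ sources with $m$ observations each, $n=Km$ in total. The target has identifier $u_0$ and $n_0$ observations, and the goal is to estimate $\theta_0=\theta(u_0)$. For $d=1$, fixed $p$ and identifiers of unit dispersion, the minimax rate given in [4] is $n_0^{-1}\wedge(K^{-2\beta}+n^{-2\beta/(2\beta+1)})$.

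That analysis depends on observing the identifiers, which say which sources to use and how to weight them. But hospitals, users or laboratories may differ along a few directions that nobody has recorded. We therefore study the *latent* DVCM, in which only the pairs $(X_{ki},Y_{ki})$, grouped by domain, are observed. Write $\mathcal R$ for its minimax squared error.

When $m\ge n_0$, which is essentially the regime of [4], we prove that
$$\mathcal R\asymp 1\wedge\frac p{n_0}\wedge\left\{\Big(\frac pn\Big)^{\frac{2\beta}{2\beta+d}}+K^{-2\beta/d}+\frac{\log n_0}{n_0}\right\}.\tag{2}$$
The first two terms in braces are unavoidable even with observed identifiers. The full benefit of smoothness is therefore retained, at the price of the last term. This holds even if $p\gg m$, when no source can estimate its own coefficient.

When $m\ll n_0$, a source cannot be located on the surface as precisely as the target must be. Recovering the surface is then a deconvolution problem, and in the related additive Gaussian model such recovery has logarithmic rates [8]. This might suggest that near-parametric accuracy needs exponentially many sources. Far fewer suffice. For $p$ polynomial in $n_0$, every $K$ above a fixed power of $n_0$, and every $m\ge1$,
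$$\log(n_0\mathcal R)\asymp\log\log n_0+\frac{\log n_0\,\log_+(n_0/m)}{\log K}.\tag{3}$$
The reason is that the *union of all surfaces compatible with the sources* has small metric entropy, and the target only needs to search this union.

Our contributions are as follows.

1. **Methodological contribution.** We construct a tempered Bayesian estimator that attains (2) without knowing $\beta$ or $d$.
2. **Theoretical contribution.** We prove both directions of (2) and (3) at every fixed target. The surface may fold or intersect itself. No separation or task diversity condition is imposed.
3. **Computational contribution.** Semidefinite programs of polynomial size attain risk $n_0^{-1+\kappa}$ from polynomially many one-observation sources.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Appendix.

**Positioning in the existing literature.** Much of the theory of transfer without identifiers assumes that the coefficients lie in a low-dimensional subspace [6, 14] or take finitely many values [12]. Least squares in a learned subspace is polynomially suboptimal here (Remark 3.8). Placing tasks on a manifold was proposed in [1]; we know of no earlier minimax theory for model (1) with latent identifiers. The cost of not knowing source–target discrepancies is studied in [3, 9]. Our logarithmic term resembles the clustering term in graphon estimation [7], where the loss is averaged over the observed units.

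For (2), we use the standard risk bound for tempered posteriors [17] and a task-clustering prior in the spirit of [15]. We apply the bound to a subset of the sources, which gives control at a fixed target.

The closest antecedent of (3) is the work of Diakonikolas and Kane [5]. They cover the near-zero set of a codimension-$k$ space of degree-$j$ polynomials, with entropy roughly $k^{1/j}$, and use this to learn finite mixtures, including mixtures of regressions. Discretizing a surface to the accuracy their argument needs gives $k=n_0^{\Theta(j)}$, so a direct application gains nothing as $j$ grows. We overcome this with a two-scale tensor approximation and a random projection. Our semidefinite relaxation follows the sum-of-squares approach to mixtures [10, 13]. The lower bound combines classical moment matching with small $k$-wise independent sample spaces [2].

**Notations.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $B(x,\rho)$ for a closed ball. Let $\mathbb B=B(0,L)$, where $L$ bounds $|\theta|$, and let $[x]$ be the projection of $x$ onto $\mathbb B$. Put
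$$D=d/(\beta\wedge1),\qquad N=pn_0,\qquad \eta=1/N,\qquad \log_+=\max(\log,0).$$
The law of $\theta(U_1)$ is $G$, and $\mathcal G$ is the set of such laws allowed by the assumptions of Section 3. The law of one source with coefficient $y$ is $P_y$, and $P_G=\int P_y\,G(dy)$. The residual sum of squares of domain $k$ at $y$ is $\mathrm{RSS}_k(y)$. Constants depend only on $(\beta,d,L,a_0)$, and also on $b$ in Theorem 3.6 and Lemmas A.3–A.4.

## 2 Methodology

Given a prior $\Pi$ on coefficients $(\vartheta_k)_{k\in I}$, the *tempered posterior* is proportional to
$$\exp\Big\{-\frac14\sum_{k\in I}\mathrm{RSS}_k(\vartheta_k)\Big\}\,\Pi(d\vartheta).$$

### 2.1 Transfer learning from large sources

**Step I: Learning a prior.** Form disjoint batches of sources $I_t$ of sizes $K_t=2^{t-1}$, for $1\le t\le t_*=\lfloor\log_2(K+1)\rfloor$. Let $\pi_0$ be the point mass at zero. Given $\pi_{t-1}$, construct $\pi_t$ as follows.

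1. Let $\bar\pi_{t-1}$ be the law of $x+4L2^{-i}\zeta$. Here $x\sim\pi_{t-1}$, the integer $i\ge0$ has probability $2^{-i-1}$, and $\zeta$ is uniform on the unit ball, all independently.
2. Define a prior on $(\vartheta_k)_{k\in I_t}$. Partition $I_t$ by the Chinese restaurant process with parameter one. Each block draws $r\ge1$ with probability $2^{-r}$, and then independent anchors $b_1,\dots,b_r\sim\bar\pi_{t-1}$. Each member of the block sets $\vartheta_k=[\sum_i a_{ki}b_i]$ with independent standard normal $a_{ki}$.
3. Draw $(\hat\vartheta_k)_{k\in I_t}$ from the tempered posterior.
4. Let $\pi_t$ be the law of $[\sum_{i\le r}a_i\hat\vartheta_{k_i}]$. Here $r\geq1$ has probability $2^{-r}$, the $k_i$ are uniform on $I_t$, and the $a_i$ are standard normal, all independently.

The anchors play the role of a local polynomial. Reusing the previous prior avoids a logarithmic loss in the term $(p/n)^{2\beta/(2\beta+d)}$.

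**Step II: Fine-tuning.** On half of the target sample, average $X_{0i}Y_{0i}$ and project onto $\mathbb B$ to obtain $\hat\theta_{\rm T}$. Take as prior the equal mixture of $\pi_{t_*}$ and the point mass at $\hat\theta_{\rm T}$. The estimator $\hat\theta_{\rm TL}$ is the tempered posterior mean given the other half.

### 2.2 Transfer learning from sources of arbitrary size

Discard observations if necessary so that $m\le n_0$. Fix $\tau>0$.

**Step I: Compatible coefficients.** Compute the minimum distance estimate $\hat G$ of Yatracos [16] over a minimal $\tau/6$-net of $\{P_G:G\in\mathcal G\}$ in total variation. Define
$$\mathcal X(G,\tau)=\bigcup\big\{\operatorname{supp}G':\ G'\in\mathcal G,\ \mathrm{TV}(P_{G'},P_G)\le\tau\big\}.$$

**Step II: Fine-tuning.** Put the uniform prior on a minimal $n_0^{-1/2}$-net of $\mathcal X(\hat G,\tau)$ in $\mathbb B$. Return the tempered posterior mean given the target sample.

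### 2.3 A semidefinite estimator

Fix an integer $j$. Let $\psi(y)=(1,y)^{\otimes j}$ and $M=\int\psi\psi^\top dG$. Each entry of $M$ is a moment $\int y^\alpha dG$ of some degree $l\le2j$. Form $\hat M$ by averaging $Y_{k1}^{\,l}\mathrm{He}_\alpha(X_{k1})/l!$ over the sources, where $\mathrm{He}_\alpha$ is the multivariate Hermite polynomial. Let $z=n_0^{-1}\sum_iX_{0i}Y_{0i}$.

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $y$ of degree at most $4j$ that is nonnegative on squares and has $\tilde{\mathbb E}1=1$. Find the smallest $\varrho\in\eta\mathbb N$, with $\varrho\le|z|+L+1$, for which some pseudo-expectation satisfies
$$\tilde{\mathbb E}\,\psi\psi^\top\preceq N^{D+1}(\hat M+N^{-4j}I),\qquad \tilde{\mathbb E}\big[(\varrho^2-|y-z|^2)P(y)^2\big]\ge0\quad(\deg P<2j).\tag{4}$$
Return $\hat\theta_{\rm SDP}=[\tilde{\mathbb E}y]$, or zero if no radius is feasible.

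For each $\varrho$, (4) is a semidefinite feasibility problem of size $(p+1)^{O(j)}$. It looks, through moments alone, for the subpopulation of sources closest to $z$.

## 3 Theoretical Analysis

**Assumption 3.1 (Functional coefficient).** Let $\beta>0$, $L\ge1$ and $\ell=\lceil\beta\rceil-1$. All partial derivatives of $\theta$ of order at most $\ell$ have Euclidean norm at most $L$. Those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$.

**Assumption 3.2 (Data distribution).** The identifiers $U_1,\dots,U_K$ are i.i.d. with an unknown density bounded below by $a_0\in(0,1]$ on $[0,1]^d$. All $X_{ki}\sim\mathcal N(0,I_p)$ and $\varepsilon_{ki}\sim\mathcal N(0,1)$ are independent of each other and of the identifiers. The point $u_0\in[0,1]^d$ is fixed, and $n_0\ge2$.

**Discussion of the assumptions.** Measuring smoothness in Euclidean norm keeps the signal-to-noise ratio bounded as $p$ grows. For fixed $p$ it is equivalent to coordinatewise smoothness. Since the covariates are independent of the identifiers, they cannot serve as a proxy for them.

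Let $\mathcal R=\inf_{\hat\theta}\sup\mathbb E|\hat\theta-\theta_0|^2$, with the supremum over $\theta$ and the density. Define $\mathcal R_{\rm obs}$ in the same way, but with the identifiers observed. Put
$$\phi=(p/n)^{2\beta/(2\beta+d)}+K^{-2\beta/d},\qquad\bar m=m\wedge n_0.$$

### 3.1 Minimax rates for large sources

**Theorem 3.3.** For all $p,K,m,n_0$,
$$\mathbb E|\hat\theta_{\rm TL}-\theta_0|^2\le C\left[1\wedge\frac p{n_0}\wedge\Big\{\phi+\frac{\log(2\bar m)}{\bar m}\Big\}\right].$$
The bound $C(1\wedge p/n_0)$ holds for arbitrary source data independent of the target.

**Theorem 3.4.** The following bounds hold even if the identifier density is known to be uniform.

(a) $\mathcal R\ge\mathcal R_{\rm obs}\ge c\,(1\wedge (p/n_0)\wedge\phi)$.

(b) $\mathcal R\ge c\,(p\wedge\log n_0)/n_0$.

(c) If $m<n_0$ and $k=\lceil4\log(2K)/\log(n_0/m)\rceil$, then
$$\mathcal R\ge\frac c{n_0}\min\Big\{p,\ \sqrt{n_0/m},\ n_0^{d/(d+2k\beta)}\Big\}.$$

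The proofs are in Appendices B.1 and B.2. Together, the two theorems give the value of the identifiers.

**Corollary 3.5.** If $m\ge n_0$, then (2) holds, and
$$\mathcal R\asymp\mathcal R_{\rm obs}+\frac{p\wedge\log n_0}{n_0}.$$

### 3.2 Extension to small sources

**Theorem 3.6.** Fix $b\in(0,1)$. There are constants $a_*$ and $n_*$ such that (3) holds uniformly over
$$n_0\ge n_*,\qquad n_0^b\le p\le n_0^{1/b},\qquad K\ge n_0^{a_*},\qquad m\ge1.$$

For example, let $m=n_0^\mu$ and $K=n_0^a$, with $\mu\in[0,1)$ and $a\ge a_*$ fixed. Then, for large $n_0$,
$$\mathcal R=n_0^{-1+\Theta((1-\mu)/a)}.$$
For such $m$, the risk is within a power of $\log n_0$ of $1/n_0$ if and only if $\log K\gtrsim(\log n_0)^2/\log\log n_0$.

**Theorem 3.7.** If $j\ge D+1$ and $K\ge N^{13j}$, then for every $m\ge1$,
$$\mathbb E|\hat\theta_{\rm SDP}-\theta_0|^2\le \frac{Cj\,N^{2(D+1)/\sqrt j}}{n_0}.$$

When $p$ is polynomial in $n_0$, a large constant $j$ therefore gives risk $O(n_0^{-1+\kappa})$. Theorems 3.6 and 3.7 are proved in Appendices B.3 and B.4.

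**Remark 3.8.** Let $J\asymp n_0^{d/(2\beta+d)}$ and $p\ge J$. A surface can have $J$ orthogonal peaks of height $cJ^{-\beta/d}$. Their average squared distance from a subspace $V$ is at least $c^2J^{-2\beta/d}(1-\dim V/J)$, while least squares in $V$ has variance of order at least $\dim V/n_0$. Hence least squares in a learned subspace cannot beat $n_0^{-2\beta/(2\beta+d)}$, however much source data is available.

## 4 Conclusion and future work

With large sources, domain identifiers are worth an additive $(p\wedge\log n_0)/n_0$. With small sources, their absence can be offset by using more domains, at the exchange rate (3). Three questions remain.

1. **Exact exponents.** Formula (3) determines $\log(n_0\mathcal R)$ only up to constants, and only for $K$ above a fixed power of $n_0$.
2. **Computation.** We do not claim that the estimators of Sections 2.1 and 2.2 are computationally efficient. The semidefinite estimator has excess exponent $O(j^{-1/2})$, against $O(j^{-1})$ for the estimator of Section 2.2.
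3. **Other designs.** The small-source results use the Gaussian design to estimate moments. Unknown designs and generalized linear responses are not covered.

## Appendix A Auxiliary lemmas

We use four standard facts. See [11] for Hermite tensors and hypercontractivity.

**(F1)** Let $G\in\mathcal G$ and $0<\delta\le1$. The support $\theta([0,1]^d)$ has a $\delta$-net of at most $C\delta^{-D}$ of its own points. Moreover, $G(B(x,\delta))\ge c\delta^D$ at each support point $x$.

**(F2)** For $m$ observations and $x,y\in\mathbb B$,
$$\mathbb E_y\,e^{-\{\mathrm{RSS}(x)-\mathrm{RSS}(y)\}/4}=(1+|x-y|^2/4)^{-m/2}\le e^{-cm|x-y|^2}.$$
Also $\mathrm{KL}(P_y,P_x)=m|x-y|^2/2$. If $|x-y|^2<1/2$, then $\mathbb E_x(dP_y/dP_x)^2=(1-2|x-y|^2)^{-m/2}$.

**(F3)** Define symmetric tensors $H_l(\xi)$ by $e^{\langle\xi,v\rangle-|v|^2/2}=\sum_l\langle H_l(\xi),v^{\otimes l}\rangle/l!$. Then
$$\langle H_l(\xi),v^{\otimes l}\rangle=\prod_{i=1}^l\big(\langle\xi,v\rangle-\lambda_i|v|\big),$$
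where the $\lambda_i\in[-2\sqrt l,2\sqrt l]$ are the roots of $\mathrm{He}_l$. For standard Gaussian $\xi$, different orders are orthogonal, and for $q\ge2$,
$$\|\langle H_l(\xi),T\rangle\|_{L^q}\le(q-1)^{l/2}\sqrt{l!}\,|T|.$$

**(F4)** Let $x_0,y\in\mathbb B$ and $|T|=1$. For one observation with coefficient $y$, the statistic $(Y-X^\top x_0)^l\langle H_l(X),T\rangle/l!$ has mean $\langle T,(y-x_0)^{\otimes l}\rangle$, by Gaussian integration by parts. Its second moment is at most $C^l$, by Cauchy–Schwarz and (F3).

### A.1 Lemmas for large sources

**Lemma A.1.** Consider independent domains $k\in I$, each with $m$ observations and a fixed coefficient $\theta_k\in\mathbb B$. Let $S\subset I$ have size $s$. Suppose that a prior $\Pi$ on $\mathbb B^I$ satisfies
$$\Pi\Big(\max_{k\in S}|\vartheta_k-\theta_k|\le\epsilon\ \Big|\ \vartheta_{I\setminus S}\Big)\ge e^{-\Xi}\quad\text{almost surely}.$$
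Then a tempered posterior draw satisfies
$$\mathbb E\,\frac1s\sum_{k\in S}|\hat\vartheta_k-\theta_k|^2\le C\Big(\epsilon^2+\frac{\Xi}{ms}\Big).$$

**Lemma A.2.** Put $\Lambda=\log(2\bar m)$ and
$$\epsilon_t^2=1\wedge\Big\{\Big(\frac p{mK_t}\Big)^{\frac{2\beta}{2\beta+d}}+K_t^{-2\beta/d}+\frac\Lambda{\bar m}\Big\}.$$
Let $\delta_t(u)$ be the smallest $\delta$ with $\pi_t(B(\theta(u),\delta))\ge e^{-A\Lambda}$. For a sufficiently large constant $A$, we have $\mathbb E\,\delta_t(u)^2\le C\epsilon_t^2$ for all $t$ and $u$.

### A.2 Lemmas for small sources

In these two lemmas, $n_0$ is large, $p\le n_0^{1/b}$, $m\le n_0$, and $j\in[2,\log n_0]$ is even. Put $\Delta=(n_0/m)\log n_0$. Constants do not depend on $j$.

**Lemma A.3.** Let $G,G'\in\mathcal G$, $x_0,x\in\mathbb B$, $n_0^{-1/2}\le\rho\le L$ and $|x-x_0|\le\rho$. Write $v=(y-x_0)/\rho$. For every unit tensor $T$ of order $j$, there are a statistic $\Psi$ of one source and a function $w:\mathbb B\to[0,1]$, with $w\ge1/2$ on $B(x,\eta)\cap\mathbb B$, such that for all $y\in\operatorname{supp}G\cup\operatorname{supp}G'$,
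$$\mathbb E_y\Psi=w(y)\langle T,v^{\otimes j}\rangle^2,\qquad\mathbb E_y\Psi^2\le\Delta^{Cj},\qquad w(y)(1+|v|)^{2j}\le\Delta^{Cj}.$$

**Lemma A.4.** There is a constant $C_*$ such that, for $\tau=(n_0\Delta^j)^{-C_*}$ and every $G\in\mathcal G$, the set $\mathcal X(G,\tau)$ has an $n_0^{-1/2}$-net of log-cardinality at most $Cj^2n_0^{C/j}\log n_0$.

## Appendix B Proofs of main theorems

### B.1 Proof of Theorem 3.3

Condition on Step I and on $\hat\theta_{\rm T}$. Apply Lemma A.1, with $I=S=\{0\}$, to the second half of the target sample. The prior gives mass at least $e^{-A\Lambda}/2$ to $B(\theta_0,\delta_{t_*}(u_0))$ and mass at least $1/2$ to $\hat\theta_{\rm T}$. By Jensen's inequality, the conditional risk is at most
$$C\min\Big\{\delta_{t_*}(u_0)^2+\frac\Lambda{n_0},\ |\hat\theta_{\rm T}-\theta_0|^2+\frac1{n_0}\Big\}.$$
Take expectations, using Lemma A.2, $K_{t_*}\ge K/4$ and $\mathbb E|\hat\theta_{\rm T}-\theta_0|^2\le Cp/n_0$. Finally, the loss never exceeds $4L^2$. ∎

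### B.2 Proof of Theorem 3.4

Identify $[0,1]^d$ with the torus, and let the identifiers be uniform. Fix a smooth $\varphi$ supported in $(-1/2,1/2)^d$, with $0\le\varphi\le1=\varphi(0)$. Given a list $\chi_1,\dots,\chi_J\in\{\pm1\}^q$ with $q\le p$, take disjoint cells of side $h$ with centres $z_1=u_0,z_2,\dots,z_J$. For $\sigma\in\{\pm1\}^q$, set
$$\theta_\sigma(u)=\frac\epsilon{\sqrt q}\sum_{i=1}^J\varphi\Big(\frac{u-z_i}h\Big)\,\sigma\odot\chi_i.$$
Here $\odot$ is the coordinatewise product, and vectors are padded with zeros. Assumption 3.1 holds if $\epsilon\le ch^\beta$.

We always take $\epsilon^2\le c_0q/n_0$, with $c_0$ small. Flipping one coordinate of $\sigma$ then changes the target law by at most $2c_0$ in Kullback–Leibler divergence. If the flip changes the joint law of the sources by at most $1/4$ in total variation, Assouad's lemma bounds the risk below by $c\epsilon^2$.

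**(a)** Take $J=1$, $q=p$ and $\epsilon^2=c_0(h^{2\beta}\wedge p/n_0)$, and reveal the identifiers. For $h=1\wedge(p/n)^{1/(2\beta+d)}$, the source divergence is at most $2nh^d\epsilon^2/p\le2c_0$. For $h=(4K)^{-1/d}$, no source falls in the cell with probability at least $3/4$. These two choices give (a).

For (b) and (c), take $h=1/\lceil J^{1/d}\rceil$ and $\epsilon^2=c_0q/n_0$. This is allowed whenever $qJ^{2\beta/d}\le Cn_0$. The vector $\theta_\sigma(U_1)$ has the law of $V\epsilon\,\sigma\odot\chi/\sqrt q$, where $\chi$ is uniform on the list and $V\in[0,1]$ is independent of $\chi$.

**(b)** Take $q=p\wedge\lceil d\log n_0/(4\beta)\rceil$, and list all $J=2^q$ sign vectors. The source law does not depend on $\sigma$.

**(c)** Let $q$ be the largest power of two not exceeding the stated minimum. By (b), we may assume $q\ge2$. For each polynomial of degree less than $k$ over $\mathbb F_q$, list its $q$ values and apply a nontrivial additive character. This gives $J=q^k$ sign vectors with $k$-wise independent uniform coordinates, and $qJ^{2\beta/d}\le n_0$. The moments of $\theta_\sigma(U_1)$ up to order $k$ therefore do not depend on $\sigma$.

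Condition on the design matrix $\mathbf X$ of one source. Its likelihood ratio against pure noise is
$$\sum_l\big\langle H_l(\mathbf Y),\,\mathbb E_U(\mathbf X\theta_\sigma(U))^{\otimes l}\big\rangle/l!.$$
The terms with $l\le k$ are the same for all $\sigma$. For $|y|\le\epsilon$, we have $\mathbb E|\mathbf Xy|^{2l}\le(2m\epsilon^2)^l\,l!$. Also $2m\epsilon^2\le2c_0\sqrt{m/n_0}$. By (F3), any two single-source laws satisfy
$$(2\,\mathrm{TV})^2\le4\sum_{l>k}(2m\epsilon^2)^l\le16c_0(m/n_0)^{k/2}\le16c_0/K^2.$$
The joint source laws are thus within $2\sqrt{c_0}\le1/4$ in total variation. ∎

### B.3 Proof of Theorem 3.6

Write $\mathcal E=\log n_0\log_+(n_0/m)/\log K$. For $K\ge n_0$, we have $\mathcal E\le\log_+(n_0/m)\le\log n_0$.

**Lower bound.** If $m<n_0$, the logarithm of the minimum in Theorem 3.4(c) is at least $c\mathcal E$. Together with part (b), this gives
$$\log(n_0\mathcal R)\ge\max(\log\log n_0,\ c\mathcal E)-C$$
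for all $m$. This suffices for large $n_0$.

**Upper bound.** We may assume $m\le n_0$. Use the estimator of Section 2.2, with $\tau$ from Lemma A.4.

By (F2), $\mathrm{TV}(P_x,P_y)\le\sqrt m|x-y|$. To approximate $P_G$, move the mass of $G$ to the $C(\sqrt m/\tau)^D$ points provided by (F1), and then round their locations and weights. This shows that the net in Step I has log-cardinality at most $(n_0/\tau)^C$.

The Yatracos estimate has error at most three times the net radius plus four times the largest empirical deviation over the sets $\{dP>dP'\}$, where $P,P'$ range over the net. Suppose that $K\ge(n_0\Delta^j)^{C'}$ for a large constant $C'$. Hoeffding's inequality and a union bound then give $\mathrm{TV}(P_{\hat G},P_G)\le\tau$ with probability at least $1-1/n_0$.

On that event, $\theta_0\in\mathcal X(\hat G,\tau)$. Lemmas A.1 and A.4 yield
$$\mathcal R\le Cj^2n_0^{C/j}\log n_0/n_0.$$
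Let $j$ be the largest even integer not exceeding $\log n_0\wedge\{\log K/(2C'\log\Delta)\}$. For large $a_*$, we have $j\ge2$, and the condition on $K$ holds. Hence
$$\log(n_0\mathcal R)\lesssim\log\log n_0+\frac{\log n_0\log\Delta}{\log K}\lesssim\log\log n_0+\mathcal E.\qquad∎$$

### B.4 Proof of Theorem 3.7

The loss is bounded, so we may assume that $N$ exceeds a large constant. By (F4), $\mathbb E|\hat M-M|^2\le(Cp)^{2j}/K$. Thus $|\hat M-M|\le N^{-4j}$ except with probability at most $1/n_0$. We work on this event.

**Target noise.** The components of the target covariates orthogonal to $\theta_0$ are independent of the responses $\mathbf Y_0$. Adding one independent Gaussian coordinate, we can write
$$z-\theta_0=s\xi+\zeta,\qquad s=|\mathbf Y_0|/n_0,$$
where $\xi\sim\mathcal N(0,I_p)$ is independent of $s$, and $\zeta$ lies on a fixed line. Both $\mathbb Es^2$ and $\mathbb E|\zeta|^2$ are at most $C/n_0$.

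**Basic inequality.** By (F1), expectation under $G$ conditioned on $B(\theta_0,\eta)$ satisfies (4) whenever $\varrho\ge|z-\theta_0|+\eta$. So the selected radius is at most $|z-\theta_0|+2\eta$. Put
$$v=y-\theta_0,\qquad\omega=4\eta|z-\theta_0|+4\eta^2,\qquad A=|v|^2,\qquad B=2\langle z-\theta_0,v\rangle+\omega.$$
The second constraint in (4) gives $\tilde{\mathbb E}A^{2j-1}(B-A)\ge0$. The binary form $B^{2j}-A^{2j}-2jA^{2j-1}(B-A)$ is nonnegative, and hence a sum of squares. With $R^{2j}=\tilde{\mathbb E}|v|^{2j}$, we get
$$R^{4j}\le\tilde{\mathbb E}A^{2j}\le\tilde{\mathbb E}B^{2j}\le C^j\big\{s^{2j}\,\tilde{\mathbb E}\langle\xi,v\rangle^{2j}+|\zeta|^{2j}R^{2j}+\omega^{2j}\big\}.\tag{5}$$
The last step uses convexity and Cauchy–Schwarz, which also have sum-of-squares proofs.

**Bounding the noise term.** Let $i=\lceil\sqrt j\rceil$, and take a $\delta$-net of $\operatorname{supp}G-\theta_0$ with $\delta=N^{-2j/i}$. Let $W$ be spanned by the $j$-fold tensor products in which fewer than $i$ factors are arbitrary and all the others equal one net point. Then $\dim W\le C^jp^iN^{2Dj/i}$. Expanding around the nearest net point shows that $\operatorname{dist}(v^{\otimes j},W)\le C^jN^{-2j}$ for $y\in\operatorname{supp}G$.

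Split $H=H_j(\xi)$ orthogonally as $H_W+H_\perp$. The first constraint in (4) gives
$$\tilde{\mathbb E}\langle H,v^{\otimes j}\rangle^2\le2|H_W|^2R^{2j}+2N^{D+1}\Big\{\int\langle H_\perp,v^{\otimes j}\rangle^2dG+C^jN^{-4j}|H|^2\Big\}.$$
By (F3), $\mathbb E|H_W|^2\le j!\dim W$. Since $\mathbb E|H|^2\le j!p^j$ and $j\ge D+1$, the second term has expectation at most $j!\,C^j\eta^{2j}$.

The root bound in (F3) implies
$$\langle\xi,v\rangle^{2j}\le4^j\langle H,v^{\otimes j}\rangle^2+(16j)^j|v|^{2j}.$$
The difference of the two sides is a binary form in $(\langle\xi,v\rangle^2,|v|^2)$ that is nonnegative on the positive quadrant. A polynomial nonnegative on $[0,\infty)$ can be written as $\sigma_0(x)+x\sigma_1(x)$ with sums of squares $\sigma_0,\sigma_1$. The difference is therefore a sum of squares in $v$. Consequently, for some function $\Omega$ of $\xi$,
$$\tilde{\mathbb E}\langle\xi,v\rangle^{2j}\le\Omega^j(R^{2j}+\eta^{2j}),\qquad\mathbb E\Omega\le(\mathbb E\Omega^j)^{1/j}\le Cj\,p^{i/j}N^{2D/i}.$$

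Substituting in (5) and taking $2j$-th roots gives $R^2\le C\{s\sqrt\Omega\,(R+\eta)+|\zeta|R+\omega\}$. Hence
$$|\hat\theta_{\rm SDP}-\theta_0|^2\le R^2\le C(s^2\Omega+|\zeta|^2+\omega).$$
Take expectations, using $\mathbb E\omega\le C/n_0$ and $p^{i/j}N^{2D/i}\le N^{2(D+1)/\sqrt j}$. ∎

## Appendix C Proofs of auxiliary lemmas

### C.1 Proof of Lemma A.1

Let $\Pi'$ be the law of $\vartheta_S$ under the tempered posterior that uses only the domains outside $S$. It is independent of the data in $S$. It is also a mixture of the conditional priors in the hypothesis, so it gives mass at least $e^{-\Xi}$ to $F=\{\max_S|\vartheta_k-\theta_k|\le\epsilon\}$.

Put $\mathcal L=\frac14\sum_S\{\mathrm{RSS}_k(\vartheta_k)-\mathrm{RSS}_k(\theta_k)\}$. The full posterior marginal of $\vartheta_S$ is $\hat\Pi\propto e^{-\mathcal L}\Pi'$. By (F2),
$$\mathbb E\int\exp\Big\{cm\sum_S|\vartheta_k-\theta_k|^2-\mathcal L\Big\}d\Pi'\le1.$$
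The Donsker–Varadhan inequality and Jensen's inequality give
$$cm\,\mathbb E\sum_S|\hat\vartheta_k-\theta_k|^2\le\mathbb E\Big\{\int\mathcal L\,d\hat\Pi+\mathrm{KL}(\hat\Pi,\Pi')\Big\}.$$
The measure $\hat\Pi$ minimizes the expression in braces. Replacing it by $\Pi'(\cdot\mid F)$ bounds the right side by $ms\epsilon^2/4+\Xi$. ∎

### C.2 Proof of Lemma A.2

Let $M_t=\sup_u\mathbb E\delta_t(u)^2/\epsilon_t^2$. If $\epsilon_t=1$, as happens for $t=1$, then $M_t\le4L^2$. Otherwise put $h_t=\epsilon_t^{1/\beta}$, so that
$$K_th_t^d\ge1,\qquad \frac p{mK_th_t^d}\le\epsilon_t^2,\qquad\frac\Lambda m\le\epsilon_t^2,\qquad\log(1/\epsilon_t)\le C\Lambda.\tag{6}$$

**Interpolation.** Let $r=\binom{\ell+d}d$. Choose $r$ small disjoint cubes in $[0,1]^d$, centred at points that are unisolvent for polynomials of degree $\ell$. For a cube $Q\subset[0,1]^d$ of side $h$, let $Q_1,\dots,Q_r$ be their rescaled copies in $Q$. By Lagrange interpolation and Taylor's theorem, for any $z\in Q$ and $z_i\in Q_i$ there are $|a_i|\le C$ with
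$$\Big|\theta(z)-\sum_ia_i\theta(z_i)\Big|\le Ch^\beta.\tag{7}$$

**A group of nearby sources.** Fix $u$. For each side length $2^lh_t\le1$, $l\ge0$, fix a cube $Q$ containing $u$. Let $h$ be the smallest such length for which every $Q_i$ contains at least $c_1K_th^d$ identifiers from batch $t$. Put $h=\infty$ if there is none.

For small $c_1$, Chernoff's bound and (6) give $\mathbb P(h>2^lh_t)\le r\exp(-c2^{ld})$ at each of these lengths. Thus $\mathbb E(h\wedge1)^{2\beta}\le C\epsilon_t^2$. Since $\delta_t\le2L$, the event $h=\infty$ contributes at most $C\epsilon_t^2$ to $\mathbb E\delta_t(u)^2$.

Now condition on the earlier batches and their posterior draws, and on identifiers for which $h<\infty$. Form $S$ by taking $s_1=\lceil c_1K_th^d\rceil$ sources from each $Q_i$. Put $s=rs_1$ and $e^2=s^{-1}\sum_S|\hat\vartheta_k-\theta(U_k)|^2$.

**Mass of the new prior.** In each of the $r$ groups, at least half of the sources have squared error at most $2re^2$. Pick one such source from each group, and take weights within $\epsilon_t$ of those in (7) for $z=u$. The resulting vector is within $C(e+h^\beta)$ of $\theta(u)$. Under $\pi_t$, these choices have probability at least
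$$2^{-r}\big(s_1/(2K_t)\big)^r(c\epsilon_t)^r\ge e^{-A\Lambda}$$
for large $A$, by (6). Hence $\delta_t(u)\le C(e+h^\beta)$.

**Error within the group.** Let $z_i$ be the centre of $Q_i$, and write $\delta_i=\delta_{t-1}(z_i)$. In the definition of $\bar\pi_{t-1}$, the smoothing radius lies between $\delta_i+\epsilon_t$ and $2(\delta_i+\epsilon_t)$ with probability at least $c\epsilon_t$. Comparing volumes gives
$$-\log\bar\pi_{t-1}\big(B(\theta(z_i),\epsilon_t)\big)\le C\Lambda+p(1+\delta_i/\epsilon_t).$$

Condition on all prior variables attached to $I_t\setminus S$. By exchangeability, $S$ forms a block of its own with probability $1/\{s\binom{K_t}s\}\ge e^{-Cs\Lambda}$. Require further that this block has $r$ anchors, each within $\epsilon_t$ of the corresponding $\theta(z_i)$. Require also that each member's weights are within $\epsilon_t$ of those in (7) for $z=U_k$. Then $\max_S|\vartheta_k-\theta(U_k)|\le Ch^\beta$, so Lemma A.1 applies with
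$$\Xi=Cs\Lambda+p\sum_{i\le r}(1+\delta_i/\epsilon_t).$$
By (6), the conditional expectation of $e^2$ is at most $C(h^{2\beta}+\epsilon_t\sum_i\delta_i)$.

The points $z_i$ depend only on batch $t$, so they are independent of $\pi_{t-1}$. Also $\epsilon_{t-1}\le C\epsilon_t$. Taking expectations gives $M_t\le C(1+\sqrt{M_{t-1}})$, and so $M_t$ is bounded uniformly in $t$. ∎

### C.3 Proof of Lemma A.3

If $m\le\sqrt{n_0}$, then $1/\rho\le\Delta$. Take $w=1$, and let $\Psi$ be $\rho^{-2j}$ times the statistic in (F4) for the tensor $T\otimes T$.

Suppose now that $m>\sqrt{n_0}$. Take an $\eta$-net of the two supports, of size at most $n_0^C$. Using the first $\lceil m/2\rceil$ observations, let $E$ be the event that $\mathrm{RSS}(x)<\mathrm{RSS}(z)$ for every net point $z$ with $|z-x|^2\ge C_1\log n_0/m$. Set $w(y)=P_y(E)$.

For large $C_1$, (F2) and a union bound give $w(x)\ge3/4$. Since $\sqrt m\,\eta\le1/4$, it follows that $w\ge1/2$ within distance $\eta$ of $x$.

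For each net point $z$ in the definition of $E$, (F2) also gives $w(z)\le e^{-cm|z-x|^2}$. By Cauchy–Schwarz and (F2), $w(y)\le\sqrt{2w(z)}$ when $|y-z|\le\eta$. Put $v_x=(x-x_0)/\rho$, and note that $m\rho^2\ge\log n_0/\Delta$. On the two supports, we obtain
$$w(y)\le2\exp\big(-cj|v-v_x|^2/\Delta\big)\qquad\text{whenever }|v-v_x|^2\ge4C_1\Delta.$$
As $|v_x|\le1$, this implies that, throughout the two supports,
$$w(y)(|v|^2+\Delta)^{2j}\le(C\Delta)^{2j}.\tag{8}$$

From the remaining observations, form $2j$ disjoint blocks of size $\lfloor m/(4j)\rfloor$. Let $Z_l$ be the average of $X_i(Y_i-X_i^\top x_0)/\rho$ over block $l$. Then $\mathbb E_yZ_l=v$ and $\mathbb E_yZ_lZ_l^\top\preceq(|v|^2+C\Delta)I$. Take
$$\Psi=\mathbf 1_E\,\langle T\otimes T,\ Z_1\otimes\cdots\otimes Z_{2j}\rangle.$$
Independence gives the stated mean and $\mathbb E_y\Psi^2\le w(y)(|v|^2+C\Delta)^{2j}$. Both remaining bounds follow from (8). ∎

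### C.4 Proof of Lemma A.4

Let $q=\lceil C_2j^2n_0^{C_2/j}\rceil$, with $C_2$ chosen below. We claim that for $x_0\in\mathbb B$ and $n_0^{-1/2}\le\rho\le L$, the set $\mathcal X(G,\tau)\cap B(x_0,\rho)$ has no $\rho/2$-separated subset of size $2^q$. Iterating this over $O(\log n_0)$ dyadic radii proves the lemma.

If $q>3p$, the claim follows by comparing volumes. Assume $q\le3p$, and suppose that such a subset $\mathcal S$ exists. Write $v=(y-x_0)/\rho$ and $v_x=(x-x_0)/\rho$.

**Step 1: a common tensor subspace.** Let $\delta=n_0^{-C_3}$. By (F1), the rescaled support of $G$ has a $\delta$-net $\mathcal Z$ of size at most $n_0^C$. Let $W$ be spanned by the $j$-fold tensor products in which fewer than $j/2$ factors are arbitrary and all the others equal one point of $\mathcal Z$. For $y\in\operatorname{supp}G$, expansion around the nearest net point gives
$$\operatorname{dist}(v^{\otimes j},W)\le2^j(1+|v|)^j\delta^{j/2}.\tag{9}$$

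Each $x\in\mathcal S$ lies in the support of some $G_x\in\mathcal G$ with $\mathrm{TV}(P_{G_x},P_G)\le\tau$. Let $\nu_x$ be $G_x$ conditioned on $B(x,\eta)$, a ball of mass at least $n_0^{-C}$. Put $T_x=\int v^{\otimes j}d\nu_x$, and let $e_x$ be the component of $T_x$ orthogonal to $W$.

If $e_x\neq0$, apply Lemma A.3 with $G'=G_x$ and $T=e_x/|e_x|$. Jensen's inequality gives $|e_x|^2\le n_0^C\,\mathbb E_{P_{G_x}}\Psi$. By Cauchy–Schwarz, replacing $P_{G_x}$ by $P_G$ changes the expectation by at most $2\sqrt\tau\,\Delta^{Cj}$. With (9), this yields
$$|e_x|^2\le n_0^C\Delta^{Cj}(\delta^j+\sqrt\tau),$$
where $C$ does not depend on $C_2$ or $C_3$.

Since $\Delta\le n_0^2$ and $q\le3n_0^{1/b}$, we can fix $C_3$, independently of $C_2$, so that the term containing $\delta^j$ is at most $q^{-2j}/2$. Once $C_2$ is fixed, $q^{2j}\le(n_0\Delta^j)^C$, so a large $C_*$ does the same for the other term. Thus
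$$|e_x|\le q^{-j}\qquad(x\in\mathcal S).\tag{10}$$

**Step 2: random projection.** Let $\Gamma$ be a $q\times p$ standard Gaussian matrix, and let $a$ be independent and uniform on the unit sphere of $\mathbb R^q$. For each fixed $a$, the vector $\xi=\Gamma^\top a$ is standard Gaussian. Define
$$F_T(a)=\langle H_j(\Gamma^\top a),T\rangle,$$
and let $\|F_T\|$ be its $L^2$ norm in $a$. For large $C_2$ and $n_0$, each of the following four events has probability at least $0.9$.

*(i) For all $T\in W$, $|F_T(a)|\le\sqrt{10n_W}\,\|F_T\|$, where $n_W=|\mathcal Z|(j+1)(q+1)^{j/2}$.*

Fix $\Gamma$ and a generator $T$ of $W$ with net point $z$. By Wick's formula, $F_T$ is a combination of functions $\langle a,\Gamma z\rangle^lP(a)$ with $l\le j$ and $\deg P<j/2$. So $\{F_T:T\in W\}$ has dimension at most $n_W$. Apply Markov's inequality to the sum of squares of an orthonormal basis of this space.

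*(ii) For all $x\in\mathcal S$, $|F_{e_x}(a)|\le20$ and $\|F_{e_x}\|\le20$.*

By (F3), (10) and $j\le q$, we have $\mathbb E|F_{e_x}(a)|^q\le1$. By Jensen's inequality, $\mathbb E\|F_{e_x}\|^q\le1$ as well. The failure probability is therefore at most $2\cdot2^q20^{-q}$.

*(iii) For all $x\in\mathcal S$, $|\Gamma v_x|\le C\sqrt q$, and $|\Gamma(v-v_x)|\le1$ on the support of $\nu_x$.*

The first bound is a chi-square union bound. The second follows from $\|\Gamma\|_{\rm op}\le C\sqrt p$ and $|v-v_x|\le\eta\sqrt{n_0}$.

*(iv) Some $x\in\mathcal S$ has $\langle\xi,v_x\rangle\ge c\sqrt q$.*

The $2^q$ points $v_x$ are $1/2$-separated in the unit ball. Apply Sudakov's inequality and Gaussian concentration.

**Step 3: contradiction.** Fix an outcome in all four events, and take $x$ from (iv). On the support of $\nu_x$ we have $|v|\le2$. Each factor in (F3) is therefore at least $c\sqrt q-1-4\sqrt j\ge c\sqrt q/2$, and so
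$$F_{T_x}(a)\ge(c\sqrt q/2)^j.$$

For any fixed $g\in\mathbb R^q$, the sphere average of $\langle a,g\rangle^{2j}$ is at most $(2j|g|^2/q)^j$. Hence (F3) and (iii) give $\|F_{T_x}\|\le(Cj)^{j/2}$. Applying (i) to $T_x-e_x\in W$, and then (ii), we obtain
$$(c\sqrt q/2)^j\le20+\sqrt{10n_W}\,\big\{(Cj)^{j/2}+20\big\}.$$
Raising both sides to the power $2/j$ gives $q\le Cj\,n_0^{C/j}\sqrt q$. That is, $q\le C^2j^2n_0^{2C/j}$, with $C$ independent of $C_2$. This contradicts the definition of $q$ when $C_2$ is large. ∎

## References

[1] A. Agarwal, H. Daumé III and S. Gerber. Learning multiple tasks using manifold regularization. *NeurIPS*, 2010.

[2] N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

[3] A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.

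[4] H. Chen and D. Mukherjee. Minimax optimal adaptive structured transfer learning through semi-parametric domain-varying coefficient model. arXiv:2602.17967, 2026.

[5] I. Diakonikolas and D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*, 2020.

[6] S. Du, W. Hu, S. Kakade, J. Lee and Q. Lei. Few-shot learning via learning the representation, provably. *ICLR*, 2021.

[7] C. Gao, Y. Lu and H. Zhou. Rate-optimal graphon estimation. *Ann. Statist.*, 2015.

[8] C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.*, 2012.

[9] S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. *Ann. Statist.*, 2022.

[10] S. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. *STOC*, 2018.

[11] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

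[12] W. Kong, R. Somani, Z. Song, S. Kakade and S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.

[13] P. Kothari, J. Steinhardt and D. Steurer. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.

[14] N. Tripuraneni, C. Jin and M. Jordan. Provable meta-learning of linear representations. *ICML*, 2021.

[15] Y. Xue, X. Liao, L. Carin and B. Krishnapuram. Multi-task learning for classification with Dirichlet process priors. *JMLR*, 2007.

[16] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

[17] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.
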